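# The Optimal Regret of Bayesian Optimization with Noisy Gradients under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much noisy gradients reduce the expected cumulative regret of Bayesian Optimization (BO) for the two differentiable Matérn priors in common use. The objective is a Matérn-$\nu$ Gaussian process on $[0,1]^d$, and each of $n$ queries returns its value and gradient in Gaussian noise. Values alone give regret of order $\sqrt n$, up to logarithms. With gradients, Shekhar and Javidi (2021) obtained polylogarithmic regret on well-behaved sample paths and asked for lower bounds. We show that the optimal expected regret is polynomial, and we find its exponent in every dimension. For $1<\nu<2$ it is $\tilde\Theta(n^{\nu/(2\nu+4)})$, which is $\tilde\Theta(n^{3/14})$ for Matérn-3/2. For Matérn-5/2 it is $n^{(3-4\theta)/18+o(1)}$, where $\theta\approx0.22$ is the persistence exponent of twice-integrated Brownian motion. We also prove that GP-UCB, Thompson sampling and expected improvement miss these rates by polynomial factors, even when their posteriors include every gradient observation. For $\nu<2$ they remain at $\tilde\Omega(\sqrt n)$. The optimal strategy compares nearly tied peaks by integrating the gradient across the valley between them.

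## 1 Introduction

An agent wishes to maximize a function $f$ on $\mathcal X=[0,1]^d$, drawn from a known Gaussian process (GP). Its strategy $\mathcal A$, which may be randomized, chooses queries $x_1,\dots,x_n$ adaptively. A Zeroth-Order-Oracle (ZOO) answers each query with a noisy value. A First-Order-Oracle (FOO) supplies a noisy gradient as well. With $x^*$ the maximizer and $f^*=f(x^*)$, the cumulative regret and the optimal Bayes regret under FOO are

$$\mathcal R_n=\sum_{t=1}^n\big(f^*-f(x_t)\big),\qquad \mathcal R_n^*=\inf_{\mathcal A}\mathbb E[\mathcal R_n].\tag{1}$$

Shekhar and Javidi (2021) asked how much FOO improves on ZOO. They proved an $O(d\log^2n)$ regret bound on an event where the highest peak is interior, strongly curved, and higher than all others by a fixed margin. They left open both a lower bound under FOO and guarantees for practical algorithms.

We show that for Matérn priors the expectation in (1) is dominated by the paths that this event excludes. Suppose the two highest peaks are a distance $r$ apart, differ in height by $\Delta=n^{-1/2}$, and are separated by a valley of depth $r^\nu$. Queries at the peaks cannot reliably rank them, and a wrong choice costs $\sqrt n$.

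The height difference is also the integral of the gradient across the valley. Estimating that integral takes $r^2/\Delta^2$ queries, each costing $r^\nu$. This is cheaper than $\sqrt n$ exactly when $r<n^{-1/(2\nu+4)}$. We prove that the probability of twin peaks at this critical distance determines $\mathcal R_n^*$, and we compute its exponent.

### 1.1 Overview of Results

- In Sec. 3 we prove a lower bound for every strategy with FOO access (Theorem 1). We then prove a polynomially larger bound for a class of strategies that includes GP-UCB, Thompson sampling (TS) and expected improvement (EI) (Theorem 2).
- In Sec. 4 we give an algorithm that matches Theorem 1 (Theorem 3). It needs only $n$, $d$ and $\nu$, and the maximizer may lie on the boundary.

The table lists the exponent of $n$ in the Bayes regret. Every entry holds for all $d\ge1$.

| Prior | ZOO, optimal | FOO, with GP-UCB, TS or EI | FOO, optimal |
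|---|---|---|---|
| $1<\nu<2$ | $1/2$ | $\ge1/2$ | $\nu/(2\nu+4)$ |
| $\nu=3/2$ | $1/2$ | $\ge1/2$ | $3/14$ |
| $\nu=5/2$ | $1/2$ | $\ge(3-4\theta)/10\approx0.21$ | $(3-4\theta)/18\approx0.118$ |

### 1.2 Background

**Bayesian Optimization.** The standard analyses of GP-UCB and TS are due to Srinivas et al. (2012) and Russo and Van Roy (2014). Iwazaki (2025) proved $\tilde O(\sqrt n)$ regret with high probability for sufficiently smooth Matérn priors, and noted that path-dependent constants obstruct a bound in expectation. A recent preprint (arXiv:2612.11358) obtains Bayes regret $\tilde O(\sqrt n)$ for $\nu>2$. These results use ZOO.

**Lower Bounds.** Scarlett (2018) proved an $\Omega(\sqrt n)$ bound under ZOO for $d=1$, covering $\nu>2$. Shekhar and Javidi (2021, Prop. 1) extended it to all $d$, and Wang et al. (2022) treated Brownian motion. That near ties govern Bayes regret goes back to Lai (1987), where they cost $\log^2n$ for finitely many arms. Theorem 2 is related in spirit to the failure of optimism in linear bandits (Lattimore and Szepesvári, 2017).

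**BO algorithms using derivatives.** Lizotte (2008) and Wu et al. (2017) added gradients to the posterior and reported empirical gains. For the priors studied here, we know of no earlier polynomial lower bound on $\mathcal R_n^*$, and of no upper bound with exponent below $1/2$.

**Techniques.** Lemma 1 is an analogue of the count of near-optimal points of Brownian motion by Grill et al. (2018). Lemma 3 adapts the winner-gap argument of Beier and Vöcking (2006). Our algorithm combines phased elimination, as in Scarlett (2018), with the barycentric spanners of Awerbuch and Kleinberg (2008). Persistence probabilities were used to study optimizers of random potentials by Sinai (1992). Our handling of drifts follows Aurzada and Dereich (2013).

## 2 Preliminaries

### 2.1 Notations

The dimension, kernel and noise level are fixed, $n$ is large, and $\ell=\log n$. Constants $c,C>0$ do not depend on $n$. We write $a\lesssim b$ if $a\le\ell^Cb$. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. Our estimates are uniform over the locations and scales involved, so we may discard polynomially many negligible events at once.

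Balls $B(z,r)$ are closed. A *$\rho$-cube* is a closed cell of the grid $\rho\mathbb Z^d$. The near-optimal set and its radius are

$$S(\epsilon)=\{x\in\mathcal X:f(x)\ge f^*-\epsilon\},\qquad D(\epsilon)=\max_{x\in S(\epsilon)}|x-x^*|.$$

### 2.2 Definitions

**Definition 1 (Oracles).** At $x$, FOO returns $(f(x),\nabla f(x))$ plus fresh $N(0,\sigma^2I_{d+1})$ noise, where $\sigma>0$. ZOO returns only the first coordinate.

**Definition 2 (Persistence exponent).** Let $W$ be a standard Brownian motion and $Z(s)=\int_0^s(s-t)W(t)\,dt$. The exponent $\theta$ is defined by

$$\mathbb P(Z\le1\text{ on }[0,T])=T^{-\theta+o(1)},\qquad T\to\infty.\tag{2}$$

Aurzada and Dereich (2013, Theorem 1.4) prove that $\theta$ exists and $0<\theta\le1/4$. Our proofs use nothing else about it. Their Corollary 1.5 and the result of Poplavskyi and Schehr (2018) give $\theta\ge3/16$. The estimate $\theta\approx0.22$ is numerical (Ehrhardt et al., 2004). We set

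$$\gamma=0\quad\text{if }1<\nu<2,\qquad\gamma=1+2\theta\quad\text{if }\nu=5/2.$$

Given the FOO observations before round $t$, let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation of $f$. Let $s_t(x)^2$ be the trace of the posterior covariance of $\nabla f(x)$.

**Definition 3 (Peak-seeking strategy).** A strategy is *peak-seeking* if there is $q\ge0$ such that, outside a negligible event, every query in the interior of $\mathcal X$ satisfies $|\nabla\mu_t(x_t)|\le\ell^qs_t(x_t)$.

Such a strategy avoids interior points that it knows to lie on a slope.

### 2.3 Assumptions

**Assumption 1.** The objective is a centred stationary GP on $\mathbb R^d$ with spectral density proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$. Here $\kappa>0$, and either $1<\nu<2$ or $\nu=5/2$.

This is in force throughout. We use four standard consequences.

**(F1) Bumps.** The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|$. Fix a smooth, compactly supported $\phi$, and let $r\le\sqrt d$. If the functions $\phi_i=\phi((\cdot-z_i)/r)$ have disjoint supports, then $\|\sum_ia_i\phi_i\|\le Cr^{-\nu}|a|$. This follows by scaling in $L^2$ and in an integer-order Sobolev space, and interpolating.

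**(F2) Shifts.** Each $h\in\mathcal H$ has an associated linear functional $I_h=I_h(f)\sim N(0,\|h\|^2)$. The Cameron–Martin formula states that

$$\mathbb E[F(f)]=\mathbb E\big[F(f+h)\,e^{-I_h-\|h\|^2/2}\big].\tag{3}$$

For a set $E$ of positive probability it implies (Aurzada and Dereich, 2013, Prop. 3.1)

$$\Big|\sqrt{-2\log\mathbb P(f\in E+h)}-\sqrt{-2\log\mathbb P(f\in E)}\Big|\le\|h\|.\tag{4}$$

The same holds for $Z$. Its shifts are the triple integrals $h$ of $L^2$ functions, with norm $\|h'''\|_{L^2}$.

**(F3) Regularity.** Let $m=\lfloor\nu\rfloor$. Let $\Omega$ be the event that, on $[-1,2]^d$, the function $f$ and its derivatives up to order $m$ have norm at most $\ell$, and

$$|\nabla^mf(x)-\nabla^mf(y)|\le\ell\max(|x-y|,n^{-2})^{\nu-m}.$$

Its complement is negligible by Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007). The maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

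**(F4) Lines, for $\nu=5/2$.** Fix a point $u$ and a unit vector $v$. The process $g(s)=f(u+sv)$ is the stationary solution of $(\frac{d}{ds}+\kappa)^3g=c_0\dot W$, with $c_0>0$ (Hartikainen and Särkkä, 2010). Its state $(g,g',g'')$ is Markov, and $g(-\cdot)$ has the same law as $g$. Hence, for $s\ge0$,

$$g(\pm s)=g(0)\pm g'(0)s+\tfrac12g''(0)s^2+c_0Z_\pm(s)+Y_\pm(s).\tag{5}$$

Here $Z_\pm$ are double integrals of independent Brownian motions $W_\pm$. The remainders $Y_\pm$ and their first two derivatives vanish at $0$, and $|Y_\pm'''(s)|\le C(|g|+|g'|+|g''|)(\pm s)$.

The vector $(f(u),\nabla f(u),\nabla^2f(u)v)$ is nondegenerate, since the spectral density is positive. It is independent of $(W_+,W_-)$. Indeed, it consists of the state at $0$ and of derivatives normal to the line, and the latter are independent of $g$ by reflection symmetry.

Both our lower and upper bounds use the fact that near-optimal sets are small.

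**Lemma 1.** *Fix $q\ge0$ and let $n^{-2}\le\rho\le1$. Outside a negligible event, the number of $\rho$-cubes meeting $S(\ell^q\rho^\nu)$ is $\lesssim1$.*

*Proof.* Enlarging $\rho$ by a power of $\ell$ reduces the claim to the set $S(\rho^\nu/\ell)$. If the enlarged side exceeds $1$, the claim is trivial.

Split the cubes meeting $\mathcal X$ into $3^d$ classes, so that within a class the tripled cubes have disjoint interiors. Fix a class $(Q_i)$. Take bumps $\phi_i$ equal to $1$ on $Q_i$ and supported in the interior of its triple. By (F1), the map $a\mapsto c\rho^\nu\sum_ia_i\phi_i$ is a contraction into $\mathcal H$ for small $c$. Subtracting $c^2\rho^{2\nu}\sum_i\phi_i\otimes\phi_i$ from the kernel therefore leaves a covariance. So we may write

$$f=\tilde f+c\rho^\nu\sum_i\xi_i\phi_i,$$

where the $\xi_i$ are independent standard normals, independent of $\tilde f$.

Given $\tilde f$, the maxima $M_i=\max_{Q_i\cap\mathcal X}f$ are independent normals with standard deviation $c\rho^\nu$. We may assume there are more than $\ell^2$ of them. Choose $t$ with $\sum_i\mathbb P(M_i\ge t\mid\tilde f)=\ell^2$. Then $f^*\ge t$ except with probability $e^{-\ell^2}$.

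Comparing normal densities gives, for every $a$,

$$\mathbb P\big(\xi_i\ge a-1/(c\ell)\big)\le C\,\mathbb P(\xi_i\ge a)+\mathbb P(\xi_i\ge\ell).$$

Thus the number of $i$ with $M_i\ge t-\rho^\nu/\ell$ has conditional mean at most $C\ell^2$. Chernoff's bound completes the proof. ∎

## 3 Lower Bounds on Regret with FOO

**Theorem 1.** *For every $d\ge1$,*

$$\mathcal R_n^*\ge n^{\frac{\nu-\gamma}{2\nu+4}-o(1)}.$$

*If $1<\nu<2$, then $\mathcal R_n^*\gtrsim n^{\nu/(2\nu+4)}$.*

**Remark 1.** For $\nu=5/2$ the bound holds even if regret is counted only when $x^*\in[1/6,5/6]^d$ (see Appendix A.4). An interior maximizer therefore does not suffice for polylogarithmic expected regret.

The usual acquisition rules obey a stronger bound.

**Proposition 1.** *The following rules, computed from the FOO posterior and maximized over $\mathcal X$, are peak-seeking: GP-UCB with index $\mu_t+\beta_t\sigma_t$ and $0\le\beta_t\lesssim1$; TS; and EI with any incumbent that is at most $\max_{\mathcal X}\mu_t$.*

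**Theorem 2.** *For every $d\ge1$, every peak-seeking strategy satisfies*

$$\mathbb E[\mathcal R_n]\ge n^{\frac{\nu-\gamma}{2\nu}-o(1)}.$$

*If $1<\nu<2$, then $\mathbb E[\mathcal R_n]\gtrsim\sqrt n$.*

The proofs are in Appendix A.

*Proof Outline of Theorems 1 and 2.*

1. Consider a peak surrounded by a shell of radius about $r$ and depth $r^\nu$. Suppose the best point outside is higher by about $\Delta$. Raising the inside by $3\Delta$ reverses the ranking, and changes the gradient only on the shell.
2. When $\Delta\le n^{-1/2}$, a strategy must either query the shell about $r^2/\Delta^2$ times or pay about $n\Delta$.
3. The probabilities of these configurations, summed over locations, are at least $\Delta r^{\gamma-\nu}n^{-o(1)}$. For $\nu=5/2$, twin peaks need a nearly singular Hessian, which contributes a factor $r$. The function must also stay below the peaks on both sides of the flat direction, which contributes $r^{2\theta}$.
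4. Taking $r^{\nu+2}=n^{-1/2}$ gives Theorem 1. A peak-seeking strategy makes only $\lesssim r^{2-2\nu}$ queries in the shell, so against it we can take $r^\nu=n^{-1/2}$. ∎

## 4 Matching Upper Bound on Regret with FOO

### 4.1 Algorithm with FOO access

The algorithm keeps a compact set $U$ of candidates and halves a target accuracy $\epsilon$ in each phase. It compares candidates through values when they are far apart, and through gradients when they are close. The switching distance is

$$r_\epsilon=\min(\epsilon,n\epsilon^3)^{1/(\nu+2)}.$$

A *spanner* of a compact set is a subset $P$ of at most $\binom{d+m}{m}$ points, together with polynomial weights $\lambda_y$. On the set, the weights satisfy $|\lambda_y|\le1$ and $p(x)=\sum_{y\in P}\lambda_y(x)p(y)$ for every polynomial $p$ of degree at most $m$. To obtain one, take a basis of the restricted polynomials, maximize the absolute determinant of its evaluation matrix, and apply Cramer's rule.

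> **Algorithm 1: `ValleyElim`.** Set $U=\mathcal X$ and $\epsilon=2\ell$. Halt whenever the budget is exhausted.
>
> While $\epsilon\ge1/n$:
> 1. Set $w=\operatorname{diam}U$ and $\rho=(\epsilon/\ell^2)^{1/\nu}$. Pick $a\in U$.
> 2. For each $\rho$-cube $Q$ meeting $U$, find a spanner $P_Q$ of $U\cap Q$. Compute $\delta_y=\texttt{Compare}(a,y)$ for each $y\in P_Q$, and put $\hat f_Q=\sum_y\lambda_y\delta_y$.
> 3. Let $\hat M=\max_Q\max_{U\cap Q}\hat f_Q$. Replace $U$ by $\bigcup_Q\{x\in U\cap Q:\hat f_Q(x)\ge\hat M-\epsilon/4\}$, and halve $\epsilon$.
>
> Spend the remaining budget at any point of $U$.

> **Algorithm 2: `Compare`$(a,y)$**, which estimates $f(y)-f(a)$.
> - If $w>r_\epsilon$, query each of $y$ and $a$ exactly $\lceil\ell^4/\epsilon^2\rceil$ times. Return the difference of the average values.
> - Otherwise, query $1+\lceil\ell^6w^2/\epsilon^2\rceil$ independent uniform points of the segment $[a,y]$. Return the inner product of the average observed gradient with $y-a$.

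The second branch deliberately queries points that may already have been eliminated.

### 4.2 Regret Bound for `ValleyElim`

**Theorem 3.** *For every $d\ge1$, `ValleyElim` satisfies $\mathbb E[\mathcal R_n]\le n^{(\nu-\gamma)/(2\nu+4)+o(1)}$. If $1<\nu<2$, then $\mathbb E[\mathcal R_n]\lesssim n^{\nu/(2\nu+4)}$.*

**Corollary 1.** *In every dimension,*

$$\mathcal R_n^*=\tilde\Theta\big(n^{\nu/(2\nu+4)}\big)\quad(1<\nu<2),\qquad\mathcal R_n^*=n^{(3-4\theta)/18+o(1)}\quad(\nu=5/2).$$

**Remark 2.** Using only the first branch of `Compare` gives regret $\lesssim\sqrt n$ under ZOO. For $\nu<2$, the proof of Theorem 2 gives the matching ZOO lower bound, because the gradient term is then absent from the divergence in Appendix A.1. Together with the lower bounds cited in Sec. 1.2, this justifies the ZOO column of the table.

### 4.3 Proof of Theorem 3

We state four lemmas, proved in Appendix B, and deduce the theorem. In a given phase, let $\Gamma$ be the largest value of $f^*-f$ on any segment with endpoints in $U$.

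**Lemma 2.** *Outside a negligible event, $\Omega$ holds and every phase starts with $x^*\in U\subset S(\epsilon)$. The regret of the phase is $\lesssim r_\epsilon^{\nu+2}/\epsilon^2$ if $w>r_\epsilon$, and $\lesssim1+w^2\Gamma/\epsilon^2$ otherwise.*

For $\nu=5/2$ we need two more notions. Call coordinate $i$ *$r$-loose* if $x_i^*$ is within $10r$ of $\{0,1\}$ and $|\partial_if(x^*)|\le10\ell r$. Let $J_r$ be the number of such coordinates.

Next, consider the face of $\mathcal X$ whose relative interior contains $x^*$, which may be $\mathcal X$ itself. Let $\mathcal F_r$ be the event that this face has positive dimension and the Hessian along it at $x^*$ has an eigenvalue of modulus at most $\ell^2\sqrt r$.

**Lemma 3.** *Let $1/n\le\epsilon\le2\ell$ and $1/n\le r\le\sqrt d$. Then $\mathbb P(D(\epsilon)\ge r)\lesssim\epsilon r^{-\nu}$. If $\nu=5/2$, then also*

$$\mathbb P(D(\epsilon)\ge r,\ \mathcal F_r)\lesssim\epsilon r^{-5/2}\,\mathbb P(\mathcal F_r)+n^{-10},\tag{6}$$

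$$\mathbb P(D(\epsilon)\ge r,\ J_r\ge j)\lesssim\epsilon r^{j-2},\qquad j=0,1,2.\tag{7}$$

**Lemma 4.** *Let $\nu=5/2$ and $1/n\le r\le1/100$. Suppose that $\Omega$ holds, $U\subset S(\epsilon)$, and $r\le\max_{x\in U}|x-x^*|\le2r$.*

*(a) If $J_r\le1$, then $\Gamma\lesssim\epsilon+r^{5/2}$.*

*(b) If $J_r=0$ and $\epsilon\le r^{5/2}$, then $\mathcal F_r$ holds.*

**Lemma 5.** *Let $\nu=5/2$ and fix $0<\theta'<\theta$. Then $\mathbb P(\mathcal F_r)\lesssim r^{1+2\theta'}$ for $1/n\le r\le1/100$.*

Since $\mathcal R_n\le2n\sup_{\mathcal X}|f|$, negligible events contribute $o(1)$ to its expectation. Fix one of the $O(\ell)$ phases and work on the event of Lemma 2.

If $U\subset B(x^*,2/n)$, the phase costs $\lesssim1$. Otherwise $r\le\max_{x\in U}|x-x^*|\le2r$ for one of $O(\ell)$ values $r=2^j/n$. Then $r\le w\le4r$ and $D(\epsilon)\ge r$. We bound the contribution of each $r$, writing $\bar r=\min(r,r_\epsilon)$.

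*Case $\nu<2$.* By (F3), $\Gamma\lesssim\epsilon+r^\nu$. In either branch, the cost is therefore

$$\lesssim1+\bar r^2/\epsilon+\bar r^{\nu+2}/\epsilon^2.$$

By Lemma 3, the expected contribution is $\lesssim1+r_\epsilon^2/\epsilon$.

*Case $\nu=5/2$.* Put $\gamma'=1+2\theta'$, so that $\gamma'<3/2$. We always have $\Gamma\lesssim\epsilon+r^2$. Together with Lemma 4(a), this shows that in either branch the cost is

$$\lesssim1+\frac{\bar r^2}{\epsilon}+\frac{\bar r^{9/2}}{\epsilon^2}\mathbf 1\{\epsilon\le r^{5/2}\}+\frac{\bar r^4}{\epsilon^2}\mathbf 1\{J_r\ge2\}.$$

By (7), the second term contributes $\lesssim1$ and the fourth contributes $\lesssim r_\epsilon^4/\epsilon$.

For the third term with $r\le1/100$, Lemma 4(b) forces either $\mathcal F_r$ or $J_r\ge1$. By Lemmas 3 and 5, the probability of incurring this term is

$$\lesssim\epsilon r^{\gamma'-5/2}+\epsilon/r\lesssim\epsilon r^{\gamma'-5/2}.$$

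For $r>1/100$, the same bound follows from (7) with $j=0$. The total expected contribution is $\lesssim1+r_\epsilon^{2+\gamma'}/\epsilon$.

Set $\gamma'=0$ in the first case. The function $\epsilon\mapsto r_\epsilon^{2+\gamma'}/\epsilon$ increases up to $\epsilon=n^{-1/2}$ and decreases afterwards. Its maximum is $n^{(\nu-\gamma')/(2\nu+4)}$. Summing over scales and phases, and letting $\theta'\uparrow\theta$ in the second case, proves the theorem. ∎

## 5 Conclusion and Future Work

For Matérn-3/2 and Matérn-5/2, gradients lower the Bayes regret exponent from $1/2$ to $3/14$ and $(3-4\theta)/18$ respectively. Attaining these rates requires queries at points that the agent knows are not stationary.

Three questions remain. The first is the exponent for other $\nu\ge2$. The second is the dependence on $d$, which our constants and logarithmic factors conceal. The third is whether an information-based rule, such as a variant of the knowledge gradient of Wu et al. (2017), can match `ValleyElim`.

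## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49(1).

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74(1).

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35(4).

Ehrhardt, G., Majumdar, S. N., and Bray, A. J. (2004). Persistence exponents and the statistics of crossings and occupation times for Gaussian stationary processes. *Phys. Rev. E*, 69.

Grill, J.-B., Valko, M., and Munos, R. (2018). Optimistic optimization of a Brownian. *NeurIPS*.

Hartikainen, J. and Särkkä, S. (2010). Kalman filtering and smoothing solutions to temporal Gaussian process regression models. *IEEE MLSP*.

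Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18(1).

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15(3).

Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lizotte, D. J. (2008). *Practical Bayesian Optimization*. PhD thesis, University of Alberta.

Poplavskyi, M. and Schehr, G. (2018). Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.*, 121.

*Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients* (2026). arXiv:2612.11358.

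Russo, D. and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39(4).

Scarlett, J. (2018). Tight regret bounds for Bayesian optimization in one dimension. *ICML*.

Shekhar, S. and Javidi, T. (2021). Significance of gradient information in Bayesian optimization. *AISTATS*.

Sinai, Ya. G. (1992). Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.*, 148.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 58(5).

Wang, Z., Tan, V. Y. F., and Scarlett, J. (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*, 70.

Wu, J., Poloczek, M., Wilson, A. G., and Frazier, P. (2017). Bayesian optimization with gradients. *NeurIPS*.

## A Proofs of the Lower Bounds

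**Notations.** Let $r=n^{-a}$ for a fixed $a\in(0,1/2)$, and let $1/n\le\Delta\le r^\nu/\ell$. The index $z$ ranges over $(r/\sqrt d)\mathbb Z^d\cap[1/5,4/5]^d$.

The *core*, *shell* and *exterior* of $z$ are the parts of $\mathcal X$ where $|x-z|/r$ lies in $[0,3]$, $[3,4]$ and $[4,\infty)$. Write $M_{\rm in}$, $M_{\rm sh}$ and $M_{\rm out}$ for the maxima of $f$ on them. The twin-peak event is

$$\mathcal T_z=\big\{M_{\rm out}-M_{\rm in}\in[\Delta,2\Delta],\ \ M_{\rm sh}\le M_{\rm out}-4r^\nu,\ \ |\nabla f|\ge r^{\nu-1}\text{ on the shell}\big\}.$$

Fix two smooth radial functions:

- $\phi$ takes values in $[0,1]$, equals $1$ for $|x|\le3$, and vanishes for $|x|\ge4$.
- $\psi\ge0$ vanishes for $|x|\le2$ and for $|x|\ge5$. For $3\le|x|\le4$ it satisfies $\psi\ge1$ and $|\nabla\psi|\ge1$.

Put $\phi_z=\phi((\cdot-z)/r)$ and $\psi_z=\psi((\cdot-z)/r)$.

### A.1 Twin peaks force regret

**Lemma 6.** *For any strategy, let $N_z=N_z(f)$ be the expected number of queries in the shell of $z$, given $f$. Then*

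$$\mathbb E[\mathcal R_n]\ge c\sum_z\mathbb E\Big[\mathbf 1_{\mathcal T_z}\max\Big\{r^\nu N_z,\ n\Delta e^{-C\Delta^2(n+N_z/r^2)}\Big\}\Big]-1.$$

*Proof.* Let $\bar R(f)$ be the expected regret given $f$, and let $\bar R_z(f)$ be the part incurred in $B(z,4r)$. These balls have bounded overlap, so

$$\mathbb E[\mathcal R_n]\ge c\sum_z\mathbb E\big[\bar R_z(f)+\bar R(f)\mathbf 1\{x^*\in B(z,3r)\}\big].$$

For $f\in\mathcal T_z$, put $f^+=f+3\Delta\phi_z$. Its maximizer lies in the core, and every query outside the core costs at least $\Delta$. Apply (3) with $h=3\Delta\phi_z$ to the second summand. Since $\|h\|\le C/\ell$, the weight is at least $c$ outside a negligible event. It therefore suffices to bound $\bar R_z(f)+\bar R(f^+)$ from below for $f\in\mathcal T_z$.

First, $\bar R_z(f)\ge r^\nu N_z$. Second, $\nabla\phi_z$ is supported on the shell. The KL divergence from the law of the history under $f$ to its law under $f^+$ is therefore

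$$\mathrm{KL}=\frac{9\Delta^2}{2\sigma^2}\,\mathbb E_f\sum_t\big(\phi_z(x_t)^2+|\nabla\phi_z(x_t)|^2\big)\le C\Delta^2(n+N_z/r^2).$$

Under $f$, each query in the core costs at least $\Delta$. Apply the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) to the event that at least $n/2$ queries fall in the core. It gives $\bar R_z(f)+\bar R(f^+)\ge\frac14n\Delta e^{-\mathrm{KL}}$. ∎

### A.2 Creating twin peaks

For $1\le A\le\sqrt\ell$ and $A'\ge A$, let $\Sigma_z$ be the event that the following three conditions hold.

- **(S1)** $S(Ar^\nu)$ contains a point of $B(z,r)$ and a point at distance at least $5r$ from $z$.
- **(S2)** At each $x$ in the shell, either $|\nabla f(x)|\ge\ell r^{\nu-1}$, or some unit vector $v$ satisfies both $|\partial_vf(x)|\le Ar^{\nu-1}$ and $|\langle v,x-z\rangle|\ge|x-z|/2$.
- **(S3)** $|I_{\phi_z}|+|I_{\psi_z}|\le A'r^{-\nu}$.

**Lemma 7.** $\mathbb P(\mathcal T_z)\ge\Delta r^{-\nu}e^{-CAA'}\,\mathbb P(\Sigma_z)$.

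*Proof.* Let $h_t=t\phi_z-C_1Ar^\nu\psi_z$, where $C_1$ is a large constant. Fix $f\in\Sigma_z$.

By (S1), the core and exterior maxima of $f+h_0$ both lie in $[f^*-Ar^\nu,f^*]$. Adding $t\phi_z$ changes the first by exactly $t$ and leaves the second unchanged. So $f+h_t$ meets the first condition of $\mathcal T_z$ for all $t$ in an interval of length $\Delta$ inside $[-3Ar^\nu,Ar^\nu]$.

For these $t$, the shell maximum is at most $f^*-(C_1-1)Ar^\nu$. This gives the second condition.

For the third, note that $|\nabla h_t|\le CAr^{\nu-1}=o(\ell r^{\nu-1})$, which handles the first alternative of (S2). Under the second alternative $|\partial_v\psi_z(x)|\ge1/(2r)$, so

$$|\partial_v(f+h_t)(x)|\ge\big(C_1/2-1-3\sup|\nabla\phi|\big)Ar^{\nu-1}\ge r^{\nu-1}.$$

Now apply (3) to $\mathbf 1_{\mathcal T_z}$ with shift $h_t$, and average over $t\in[-3Ar^\nu,Ar^\nu]$. On $\Sigma_z$ the weight is at least $e^{-CAA'}$, by (F1) and (S3). The good values of $t$ form a fraction $\Delta/(4Ar^\nu)$ of this range. ∎

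The next two subsections bound $\sum_z\mathbb P(\Sigma_z)$ from below. With Lemma 7 they give

$$\sum_z\mathbb P(\mathcal T_z)\gtrsim\Delta r^{-\nu}\quad(\nu<2),\qquad\sum_z\mathbb P(\mathcal T_z)\ge\Delta r^{\gamma-\nu+o(1)}\quad(\nu=5/2).\tag{8}$$

### A.3 Proof of (8) for $1<\nu<2$

Define the seminorm

$$\Xi_z(f)=r^{1-\nu}\sup_{x,y\in B(z,5r)}|\nabla f(x)-\nabla f(y)|+r^\nu\big(|I_{\phi_z}(f)|+|I_{\psi_z}(f)|\big).$$

We need it to be small at the random location of the maximizer. Let $R=\ell^qr$ with $q>1/(2-\nu)$. Write $f=f_0+f_1$, where the independent summands carry the frequencies $|\omega|\le1/R$ and $|\omega|>1/R$.

Integrating the spectral density gives

$$\operatorname{Var}f_1(x)\le CR^{2\nu},\qquad\mathbb E|\nabla^2f_0(x)|^2\le CR^{2\nu-4},\qquad\operatorname{Var}I_{\phi_z}(f_0)\le Cr^{2d}R^{-2\nu-2d}.$$

The last bound uses $|\hat\phi_z|\le Cr^d$, and it also holds for $\psi_z$. By the Dudley and Borell–TIS bounds, outside a negligible event,

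$$\sup_{\mathcal X}|f_1|\le\ell R^\nu,\qquad\max_z\Xi_z(f_0)\le C\ell(r/R)^{2-\nu}\le1.$$

Increments of $\nabla f_1$ have second moment at most $C|x-y|^{2\nu-2}$. The same two bounds therefore give $\mathbb P(\Xi_z(f_1)>C+t)\le e^{-ct^2}$ for each $z$.

Consider the set $\{x\in\mathcal X:f_0(x)\ge\max_{\mathcal X}f_0-2\ell R^\nu\}$, which depends only on $f_0$. Outside a negligible event it contains $x^*$ and lies in $S(4\ell R^\nu)$. By Lemma 1 it then meets at most $\ell^C$ of the balls $B(z,r)$. Condition on $f_0$ and take a union bound over these balls. With probability $1-o(1)$, every $z$ with $x^*\in B(z,r)$ has $\Xi_z(f)\le C\sqrt{\log\ell}$.

The law of $f$ has full support in $C(\mathcal X)$, so $x^*\in[1/4,3/4]^d$ with positive probability. In that case such a $z$ exists and $\nabla f(x^*)=0$. Conditions (S1)–(S3) then hold with $A=A'=C\sqrt{\log\ell}$, taking $v$ radial in (S2). Hence $\sum_z\mathbb P(\Sigma_z)\ge c$. Since $e^{CAA'}\lesssim1$, (8) follows. ∎

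### A.4 Proof of (8) for $\nu=5/2$

Fix $\eta\in(0,1/6]$. For $u\in[1/4,3/4]^d$ and a unit vector $v$, write $H=\nabla^2f(u)$. Let $E_{u,v}$ be the event that

- **(E1)** $f(x)\le f(u)+Cr^{5/2}-|x-u|^{5/2+\eta}$ on $\mathcal X$;
- **(E2)** $|\partial_vf(u+sv)|\le Cr^{3/2}$ for $|s|\le7r$;
- **(E3)** $|\nabla f(u)|\le r^{3/2}$, $|Hv|\le r^{1/2}$, and $y^\top Hy\le-|y|^2$ for all $y\perp v$.

Steps 1–3 show that, uniformly in $u$ and $v$,

$$\mathbb P(E_{u,v})\ge r^{2d+2\theta+o(1)}.\tag{9}$$

**Step 1: the line.** Use (F4), and put $T=\sqrt d$. Let $E_0$ be the event that

$$|f(u)|\le1,\qquad|\nabla f(u)|\le r^{3/2},\qquad|Hv|\le r^{1/2},\qquad g''(0)\le-r^{1/2}/2,$$

and that, for both signs,

$$|W_\pm|\le\sqrt r\text{ on }[0,7r],\qquad Z_\pm\le Cr^{5/2}\text{ and }|W_\pm|\le3\text{ on }[0,T].$$

The first display has probability at least $cr^{2d}$ and is independent of the second. For each sign, we secure the second in three stages.

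1. On $[0,7r]$ require $|W|\le\sqrt r$, with $Z,Z',W\le0$ at the endpoint. By scaling, this has constant probability. Let $\tilde W$ be the subsequent increment process and $\tilde Z$ its double integral. Then $Z(7r+s)\le\tilde Z(s)$.
2. Require $\tilde Z\le r^{5/2}$ on $[0,\ell^{-2}]$, with $\tilde Z'\le0$ and $\tilde W\le-1/\ell$ at the endpoint. All the covariances involved are nonnegative. Slepian's inequality, scaling and (2) therefore give probability at least $r^{\theta+o(1)}$. Also requiring $|\tilde W|\le1$ on this interval removes only a negligible event.
3. Require the later increments of $\tilde W$ to stay in $[-1,1/\ell]$ for time $T$. This has probability at least $c/\ell$, and it makes $\tilde Z$ nonincreasing after time $\ell^{-2}$.

Thus $\mathbb P(E_0)\ge r^{2d+2\theta+o(1)}$. On $E_0$, Gronwall's inequality applied to (5) bounds $g$, $g'$ and $g''$ by $C$ on $[-T,T]$. Since $r^{3/2}|s|-r^{1/2}s^2/4\le r^{5/2}$, equation (5) gives (E2) and

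$$g(s)\le g(0)+C(r^{5/2}+|s|^3),\qquad|s|\le T.\tag{10}$$

**Step 2: control away from the line.** Let $\|\cdot\|_*$ be the $C^{2,1/3}$ norm on $B(u,T)$. The field almost surely belongs to the closure of the smooth functions in this norm, which is a separable Banach space. Fix $\delta>0$ and put $\Lambda=\delta\sqrt\ell$. We claim that

$$\mathbb P(E_0,\ \|f\|_*\le\Lambda)\ge\mathbb P(E_0)/4.\tag{11}$$

Let $\mathcal G$ be generated by $\nabla f(u)$, $Hv$ and $g|_{[-T,T]}$, so that $E_0\in\mathcal G$. Let $\mathcal G_j$ be generated by the same two vectors and the values of $g$ at the first $j$ points of a dense sequence. Decompose

$$f=\mathbb E[f\mid\mathcal G_j]+\big(\mathbb E[f\mid\mathcal G]-\mathbb E[f\mid\mathcal G_j]\big)+\big(f-\mathbb E[f\mid\mathcal G]\big).$$

The middle term is Gaussian. By martingale convergence, its mean squared norm tends to $0$ as $j\to\infty$. Gaussian concentration thus gives a $j$, independent of $n$, for which its norm exceeds $\Lambda/2$ with probability at most $n^{-2d-2}=o(\mathbb P(E_0))$.

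The first term is a fixed linear function of finitely many variables that are bounded on $E_0$. Its norm there is at most a constant $C_j$. The last term is independent of $\mathcal G$, and has norm at most $C$ with probability at least $1/2$. Since $\Lambda\to\infty$, (11) follows.

**Step 3: a shift.** Write $x=u+sv+y$ with $y\perp v$. On the event in (11), the component of $\nabla f(u+sv)$ normal to the line has length

$$p(s)\le r^{3/2}+r^{1/2}|s|+\Lambda|s|^{4/3}.$$

Taylor's theorem and (10) give, on $B(u,T)\supset\mathcal X$,

$$f(x)\le g(s)+\frac{p(s)^2}{2\Lambda}+\Lambda|y|^2\le f(u)+Cr^{5/2}+C\Lambda|s|^{8/3}+\Lambda|y|^2.$$

Let $h(x)=-C_2\Lambda\big(|y|^2+|x-u|^{5/2+\eta}\big)$, multiplied by a smooth cutoff equal to $1$ on $B(u,T)$. For a large constant $C_2$, the function $f+h$ satisfies (E1)–(E3). Here we use $5/2+\eta\le8/3$, $\Lambda r^\eta\to0$, $\nabla h(u)=0$ and $\nabla^2h(u)v=0$.

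The Fourier transform of $h/\Lambda$ is $O(|\omega|^{-d-5/2-\eta})$, so $\|h\|\le C_\eta\delta\sqrt\ell$. Applying (4) and then letting $\delta\downarrow0$ proves (9).

**Step 4: varying $u$ and $v$.** Suppose that $\Omega$, $E_{u,v}$ and $E_{u',v'}$ all hold. Adding the two instances of (E1) gives $|u-u'|\le R:=r^{1-\eta}$. Then (E3) and (F3) give

$$|Hv'|\lesssim R^{1/2},\qquad|H(u'-u)|\lesssim R^{3/2}.$$

For any vector $\alpha v+y$ with $y\perp v$, (E3) implies

$$|y|\le|Hy|\le|H(\alpha v+y)|+|\alpha|r^{1/2}.$$

So the components of $v'$ and $u'-u$ normal to $v$ are $\lesssim R^{1/2}$ and $\lesssim R^{3/2}$ respectively.

Equip the pairs $(u,v)$ with Lebesgue measure times surface measure, the latter being counting measure if $d=1$. On $\Omega$, the set of pairs for which $E_{u,v}$ holds has measure

$$\lesssim R\cdot R^{3(d-1)/2}\cdot R^{(d-1)/2}=R^{2d-1}.$$

By (9) and Fubini's theorem,

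$$\mathbb P\Big(\Omega\cap\bigcup_{u,v}E_{u,v}\Big)\ge r^{1+2\theta+2d\eta+o(1)}.$$

**Step 5: checking $\Sigma_z$.** On $\Omega\cap E_{u,v}$, choose $z$ within $r$ of $u$. By (E1) and (E2), the points $u$ and $u+7rv$ witness (S1) with $A=C$.

For (S2), let $x=u+sv+y$ lie in the shell.

- If $|y|\ge r/\ell$, then $\nabla f(x)=Hy+O(\ell r^{3/2})$. Its length is at least $r/(2\ell)\ge\ell r^{3/2}$.
- If $|y|<r/\ell$, then (E2) and (F3) give $|\partial_vf(x)|\le Cr^{3/2}+C\ell r^{1/2}|y|\le Cr^{3/2}$. The component of $x-z$ normal to $v$ is at most $2r$, while $|x-z|\ge3r$. Hence $|\langle v,x-z\rangle|\ge|x-z|/2$.

Finally, with $A'=C\sqrt\ell$, (S3) holds for all $z$ except with probability $n^{-10}$. Since $e^{CAA'}=n^{o(1)}$ and $\eta$ is arbitrary, Lemma 7 gives (8). ∎

For Remark 1, observe that the maximizer of $f+h_t$ in Lemma 7 belongs to the set $S(Ar^\nu)$ of the original $f$. By (E1) it is within $o(1)$ of $u$. We may therefore add $x^*\in[1/6,5/6]^d$ to the definition of $\mathcal T_z$. The alternative $f^+$ in Lemma 6 also has its maximizer in that cube.

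### A.5 Proof of Theorem 1

Take $\Delta=n^{-1/2}=r^{\nu+2}$. If $N_z\ge nr^2$, the first entry of the maximum in Lemma 6 is at least $\sqrt n$. Otherwise the second is at least $c\sqrt n$. Hence

$$\mathcal R_n^*\ge c\sqrt n\sum_z\mathbb P(\mathcal T_z)-1.$$

Now apply (8), noting that $\sqrt n\,\Delta r^{\gamma-\nu}=n^{(\nu-\gamma)/(2\nu+4)}$. ∎

### A.6 Proof of Theorem 2

We first show that, among any $M\le n$ queries in one $\rho$-cube, some query satisfies

$$s_t(x_t)\le C\sqrt\ell\,\big(\rho^{\nu-1}+M^{-1/2}\big).\tag{12}$$

Put $b_j=(1,x_j)$ and $V_t=I+\sum_{j<t}b_jb_j^\top$, summing over these queries only. By the elliptical potential lemma (Lattimore and Szepesvári, 2020, Lemma 19.4), one of them has $b_t^\top V_t^{-1}b_t\le C\ell/M$. The weights $\lambda_j=b_j^\top V_t^{-1}b_t$, for $j<t$, satisfy

$$\sum_j\lambda_j^2+\Big|b_t-\sum_j\lambda_jb_j\Big|^2=b_t^\top V_t^{-1}b_t,\qquad\sum_j|\lambda_j|\le C\sqrt\ell.$$

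The posterior covariance depends only on the query locations, so we may treat these as fixed. On the cube, $\nabla f$ is an affine function with coefficients bounded in $L^2$, plus a remainder of $L^2$ norm at most $C\rho^{\nu-1}$. The $\lambda$-weighted sum of the observed gradients therefore estimates $\nabla f(x_t)$ with root mean squared error at most the right side of (12). The posterior mean does at least as well, which proves (12).

Given the past, $x_t$ is independent of $f$. So $|\nabla f(x_t)-\nabla\mu_t(x_t)|\le\ell s_t(x_t)$ for all $t$, outside a negligible event. For a peak-seeking strategy on $\mathcal T_z$, every query in the shell then satisfies

$$r^{\nu-1}\le\ell^{q+2}s_t(x_t).$$

Choose $\rho$ with $\rho^{\nu-1}=r^{\nu-1}\ell^{-q-3}$. The shell meets $\lesssim1$ cubes of this side. By (12), each contains $\lesssim r^{2-2\nu}$ shell queries.

By Markov's inequality, the exceptional event has conditional probability at most $1/n$ given $f$, outside a negligible set of $f$. Hence $N_z\lesssim r^{2-2\nu}$ on $\mathcal T_z$, outside a negligible set and uniformly in $\Delta$.

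Take $r^\nu=n^{-1/2}$, so that $N_z/r^2\lesssim n$. Take $\Delta=n^{-1/2}\ell^{-q'}$ with $q'\ge1$ large enough that the exponent in Lemma 6 is bounded. Then

$$\mathbb E[\mathcal R_n]\ge cn\Delta\sum_z\mathbb P(\mathcal T_z)-2.$$

Apply (8), noting that $n\Delta^2r^{\gamma-\nu}\gtrsim n^{(\nu-\gamma)/(2\nu)}$. ∎

### A.7 Proof of Proposition 1

Values and partial derivatives are bounded functionals on $\mathcal H$. The posterior covariance is therefore at least $(1+Cn)^{-1}$ times the prior covariance, which gives $\sigma_t,s_t\ge cn^{-1/2}$. Also, $|\nabla\sigma_t|\le s_t$ by the Cauchy–Schwarz inequality. Let $x_t$ be an interior query.

*GP-UCB.* Stationarity of the index gives $\nabla\mu_t=-\beta_t\nabla\sigma_t$ at $x_t$. So $|\nabla\mu_t|\le\beta_ts_t$ there.

*TS.* Let $\tilde f$ be the posterior draw. The normalized field $\nabla(\tilde f-\mu_t)/s_t$ has unit second moment, and its increments have $L^2$ norm at most $C\sqrt n\,|x-y|^{\min(\nu-1,1)}$. By the Dudley and Borell–TIS bounds, its supremum is at most $\ell$ outside a negligible event. Since $\nabla\tilde f(x_t)=0$, we obtain $|\nabla\mu_t(x_t)|\le\ell s_t(x_t)$.

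*EI.* Let $\xi$ be the incumbent and $\zeta=(\mu_t-\xi)/\sigma_t$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, the index is $\sigma_t(\zeta\Phi(\zeta)+\varphi(\zeta))$. It is at least $cn^{-1/2}$ at a maximizer of $\mu_t$, and at most $C\varphi(\zeta)$ wherever $\zeta<0$. So $\zeta(x_t)\ge-C\sqrt\ell$, and hence $\varphi(\zeta)/\Phi(\zeta)\le C\sqrt\ell$ at $x_t$. Stationarity gives $\Phi(\zeta)\nabla\mu_t=-\varphi(\zeta)\nabla\sigma_t$, so $|\nabla\mu_t|\le C\sqrt\ell\,s_t$ there. ∎

## B Details of Proof of Theorem 3

### B.1 Proof of Lemma 2

Condition on $f\in\Omega$. Both branches of `Compare` are unbiased. In the second, each summand is sub-Gaussian with scale $C\ell w$. Hence every output is within $\epsilon/\ell$ of $f(y)-f(a)$, outside a negligible event.

On a $\rho$-cube, $f$ is within $C\ell\rho^\nu=C\epsilon/\ell$ of a polynomial of degree $m$. The spanner property gives

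$$|\hat f_Q(x)-(f(x)-f(a))|\le C\epsilon/\ell\le\epsilon/8\qquad\text{on }U\cap Q.$$

The update therefore keeps $x^*$, and keeps only points of $S(\epsilon/2)$. Since $S(2\ell)=\mathcal X$, the first claim follows by induction.

By Lemma 1, a phase makes $\lesssim1$ calls to `Compare`. In the first branch, each query costs at most $\epsilon$ and there are at most $n$ queries. The cost is thus $\lesssim\min(1/\epsilon,n\epsilon)=r_\epsilon^{\nu+2}/\epsilon^2$. In the second branch, each query costs at most $\Gamma\le2\ell$, which gives the stated bound. ∎

### B.2 Proof of Lemma 3

Cover $\mathcal X$ by balls $B(z,r/10)$ centred on a grid in $\mathcal X$ with spacing of order $r$. Define

$$G_z(f)=\max_{x\in\mathcal X,\ |x-z|\le r/10}f(x)-\max_{x\in\mathcal X,\ |x-z|\ge r/2}f(x).$$

If $x^*\in B(z,r/10)$ and $D(\epsilon)\ge r$, then the second set is nonempty and $0\le G_z\le\epsilon$.

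Suppose that $h\in\mathcal H$ has $\|h\|\le\Lambda$, and that its minimum on the first set exceeds its maximum on the second by at least $1$. Then $G_z(f+th)\ge G_z(f)+t$ for $t\ge0$. Put $\tau=1/(\ell\Lambda)$.

Let $E_z$ be the event to be bounded, intersected with $\Omega$, with $\{x^*\in B(z,r/10)\}$ and with $\{|I_h|\le\ell\|h\|\}$. Let $E_z^+$ be any event containing $f+th$ for all $f\in E_z$ and $0\le t\le\tau$. We claim that

$$\mathbb P(E_z)\le C(\epsilon/\tau)\,\mathbb P(E_z^+).\tag{13}$$

This is trivial if $\epsilon>\tau$. Otherwise write $f=f_\perp+\xi h$, where $\xi=I_h/\|h\|^2$ is independent of $f_\perp$, and condition on $f_\perp$. If $\xi_0$ belongs to the section of $E_z$, then that section lies in $[\xi_0-\epsilon,\xi_0+\epsilon]$, while the section of $E_z^+$ contains $[\xi_0,\xi_0+\tau]$. The density of $\xi$ varies by a bounded factor on $[\xi_0-\tau,\xi_0+\tau]$. This proves (13).

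**The first bound and (6).** Take a bump $0\le h\le1$ that equals $1$ on $B(z,r/5)$ and vanishes outside $B(z,r/2)$. By (F1) we may take $\Lambda=Cr^{-\nu}$. Adding $th$ changes neither the maximizer nor the derivatives there. So we may take $E_z^+=\{x^*\in B(z,r/10)\}$, intersected with $\mathcal F_r$ for (6). Summing (13) over $z$ proves both bounds.

**The bound (7).** Take $h=-5|x-z|^2/r^2$, cut off outside a fixed neighbourhood of $\mathcal X$, and $\Lambda=Cr^{-2}$. After adding $th$ with $0\le t\le\tau$, the maximizer lies in $B(z,r/2)$. It has moved by at most $r$, and the gradient at the maximizer has changed by at most $2\ell r$. Hence we may take

$$E_z^+=\{x^*\in B(z,r/2),\ J_{2r}\ge j\}.$$

After summing (13), it remains to show that $\mathbb P(J_r\ge j)\lesssim r^j$.

Fix a set $I$ of $j$ loose coordinates, and the set $I'$ of the other coordinates with $0<x_i^*<1$. There are boundedly many choices. The maximizer is within $Cr$ of one of $Cr^{-|I'|}$ deterministic points. On $\Omega$, that point has $|\partial_if|\le C\ell r$ for all $i\in I\cup I'$. The gradient at a fixed point is nondegenerate, so this has probability $\lesssim r^{j+|I'|}$. A union bound completes the proof. ∎

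### B.3 Proof of Lemma 4

Call coordinate $i$ *pinned* if $x_i^*$ is within $10r$ of $\{0,1\}$ and $i$ is not $r$-loose. For a pinned coordinate, optimality forces $x_i^*\in\{0,1\}$. Moreover, on $B(x^*,2r)$ the derivative $\partial_if$ lies between $1/2$ and $3/2$ times its value at $x^*$.

Let $\pi$ reset the pinned coordinates of a point to those of $x^*$. Define

$$L(x)=\sum_{i\text{ pinned}}|\partial_if(x^*)|\,|x_i-x_i^*|,$$

which is affine on $\mathcal X$. On $\mathcal X\cap B(x^*,2r)$ we have

$$\tfrac12L(x)\le f(\pi x)-f(x)\le\tfrac32L(x).$$

Thus $\pi U\subset S(\epsilon)$, and $L\le2\epsilon$ on the convex hull of $U$.

**(a)** Let $a,y\in U$. Up to an error of $3\epsilon$, it suffices to bound

$$e(t)=f^*-f\big(\pi a+t(\pi y-\pi a)\big),\qquad0\le t\le1.$$

At most one unpinned coordinate of $x^*$ is within $10r$ of the boundary. After exchanging $a$ and $y$ if necessary, the segment therefore extends within $\mathcal X$ to $t=2$. So $e(0),e(1)\le\epsilon$ and $e(2)\ge0$.

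By (F3), $e$ is within $C\ell r^{5/2}$ of a quadratic on $[0,2]$. For $t\in[0,1]$, the Lagrange weights of the nodes $0$ and $1$ lie in $[0,1]$, and the weight of the node $2$ lies in $[-1/8,0]$. Hence $e(t)\le2\epsilon+C\ell r^{5/2}$.

**(b)** Take $x\in U$ with $|x-x^*|\ge r$. Then $|x-\pi x|\le L(x)/(10\ell r)\le r/2$. So $b=\pi x-x^*$ has length between $r/2$ and $2r$. Since $J_r=0$, it is tangent to the face containing $x^*$.

Along this face, the gradient at $x^*$ vanishes and the Hessian $H$ is negative semidefinite. Taylor's theorem gives $-b^\top Hb\le2\epsilon+C\ell r^{5/2}$. The largest eigenvalue of $H$ thus lies in $[-C\ell\sqrt r,0]$. ∎

### B.4 Proof of Lemma 5

Fix a face $F$ of dimension $k\ge1$. All points, directions and derivatives below are taken in its affine hull. Let $b(u)$ be the distance from $u$ to the complement of $F$, and put $R=\ell^5r$.

Suppose that $\Omega\cap\mathcal F_r$ holds with $x^*$ in the relative interior of $F$. Let $v_0$ be a unit eigenvector for the small eigenvalue. Consider all pairs $(u,v)$, with $v$ a unit vector, such that

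$$u=x^*+\alpha v_0+y,\qquad|\alpha|\le r,\qquad y\perp v_0,\quad|y|\le r^{3/2},\qquad|v-v_0|\le r^{1/2}.$$

These pairs have measure at least $cr^{2k-1}$. By (F3), each satisfies

$$|\nabla f(u)|\le R^{3/2},\qquad|\nabla^2f(u)v|\le R^{1/2},\tag{14}$$

and also $f(u)\ge f^*-R^{5/2}$. Put $b'=\min(b(u),\ell^{-2})$. Since $f\le f^*$ on $F$, equation (5) gives, for both signs,

$$c_0Z_\pm(s)\le R^{5/2}+R^{3/2}s+R^{1/2}s^2+C\ell s^3,\qquad0\le s\le b'.\tag{15}$$

Now fix a deterministic pair $(u,v)$. By (F4), the event (14) has probability at most $CR^{2k}$ and is independent of (15).

The right side of (15) is at most $CR^{5/2}+h(s)$, where $h$ is the triple integral of

$$CR^{-1/2}\mathbf 1_{[0,R]}+C\ell\,\mathbf 1_{[0,b']}.$$

This function is bounded in $L^2$. We remove $h$ using (4), then rescale and apply (2) with an exponent between $\theta'$ and $\theta$. For each sign, (15) has probability at most $C\min(1,R/b')^{\theta'}$. The two signs are independent, so (14) and (15) together have probability

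$$\lesssim r^{2k}\min\big(1,r/b(u)\big)^{2\theta'}.$$

Integrate over all directions $v$ and all $u$ within $2r$ of $F$. Since $2\theta'<1$, the integral is $\lesssim r^{2k+2\theta'}$. By Markov's inequality, the probability that the pairs satisfying (14) and (15) have measure at least $cr^{2k-1}$ is $\lesssim r^{1+2\theta'}$. Summing over the faces proves the lemma. ∎
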